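\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\pb}{p_{\mathrm b}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vp}{V^{\mathrm{pre}}}
\newcommand{\Vf}{V^{\mathrm{fr}}}
\newcommand{\Settle}{\mathsf{Settle}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Exec}{\mathsf{Execute}}

\title{Dead Time as Memory: Order-Optimal Pre-Planned Gating\\ for Single-Photon Lidar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the best range variance that pre-planned (data-independent) gating can achieve in single-photon lidar. When the delay is unknown, such gating is known to bring no gain over free-running at low pile-up. At high pile-up we show that its gain is unbounded. The dead time is itself a memory, and a fixed periodic gate pattern can use it to run a binary search that locks the detector onto a pulse of any fixed strength and unknown position. With a suitable constant hold-off time, this comes within a constant factor of the oracle that knows the delay, uniformly in the dead time $D$ and the laser period $K$. Without hold-off, the optimum is governed by one-sided rational approximation of $(D+1)/K$, and our upper and lower bounds match except near a critical detuning. For $D$ comparable to $K$, the optimal variance has order $1$ at a tuned resonance, $K^{1/3}$ for typical $D$, and $K^{1/2}$ at worst. Free-running has order $K$.
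\end{abstract}

\section{Introduction}

A single-photon detector is blind for a fixed \emph{dead time} after each detection. In lidar under sunlight most detections are ambient photons, so the detector is usually blind when the laser pulse returns. This \emph{pile-up} can be countered by \emph{gating}, which keeps the detector off until just before the return. The difficulty is that the return time is the quantity being measured. One option is to estimate it during acquisition and move the gate adaptively~\cite{po}. Another is \emph{free-running} acquisition, which uses no gate~\cite{rapp,gupta,kiti}. Between them lie \emph{pre-planned} schedules, whose gate pattern is fixed before any photon is seen. These need no online computation, and one pattern can serve all pixels of an array. Jorgensen and Johnson~\cite{JJ} compared the three options under a common Fisher-information criterion. They proved that an adaptive rule asymptotically matches an \emph{oracle} that knows the delay. They also proved that, if all delays are equally plausible, no pre-planned schedule improves on free-running when each dead-time window holds at most $\log2$ photons on average. They name closing the gap between simple schemes and the oracle as a goal. That gap is large at high pile-up, where their optimality theorem does not apply.

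In this paper, we find how much of the gap pre-planned gating can close. We bound the optimal pre-planned variance from above and below, for every period and dead time, by an explicit arithmetic quantity (Section~\ref{sec:problem}). It follows that a fixed gate pattern and a constant hold-off time always come within a constant factor of the oracle. If the dead time cannot be adjusted and is comparable to the period of $K$ bins, pre-planned gating still beats free-running by a factor of order at least $K^{1/2}$, and typically $K^{2/3}$ (Section~\ref{sec:when}). The schedules are explicit (Section~\ref{sec:design}). Their constants are large, so these results describe fundamental limits, and we do not claim a gain at the pile-up of present experiments.

The mechanism is that the time at which the detector recovers records the time of its last detection. In a suitable moving frame this time performs a random walk with downward drift, and closed stretches of the gate act as one-way barriers. With such barriers we test for the pulse, store the outcome, and steer the detector accordingly, although the gate never receives any information. The lower bound rests on the fact that barriers merge the trajectories of detectors that face different delays. A maximal inequality on the resulting forest limits how many delays one schedule can serve.

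\subsection{Example of dead time acting as memory}\label{sec:comb}

Suppose that the detector recovers $g$ bins less than one period after each detection. Use a fixed comb gate, with teeth of $g+1$ open bins separated by $g$ closed bins. After a detection anywhere in a tooth, the next bin that the detector observes is the first bin of the same tooth, one period later. The detector therefore remembers its tooth until that tooth happens to receive no photon. With $b$ ambient photons per bin, this has probability $e^{-b(g+1)}$ per period. A pulse of $a$ photons inside the tooth lowers the probability to $e^{-b(g+1)-a}$, so the detector stays there $e^a$ times as long. This is a bounded advantage. Our schedules amplify it until the right tooth wins against any number of competitors.

\subsection{Related work}

The statistical framework is that of Jorgensen and Johnson~\cite{JJ0,JJ}. Above the threshold $\log2$, they give a two-bin example in which a pre-planned schedule beats free-running. They also find numerically a gain of about two for distance-attenuated lidar, where delays are not equivalent. Gupta, Ingle, and Gupta~\cite{gupta} spread pile-up evenly over the phases by shifting the gate, and Po, Pediredla, and Gkioulekas~\cite{po} concentrate the gate on the pulse by Thompson sampling. The closest antecedent of our mechanism is due to Rapp, Ma, Dawson, and Goyal~\cite{rapp}. They observed numerically that a free-running dead time slightly shorter than the period acts as a signal-triggered gate. For a pulse of fixed strength, that effect is worth only a bounded factor (Proposition~\ref{prop:bench}). We know of no earlier result on the order of the optimal pre-planned variance at high pile-up.

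Several ingredients come from other fields. Testing by long runs of successes with a clocked finite memory is due to Cover~\cite{cover}. Steering an unobserved state by order-preserving maps is familiar from monotonic automata~\cite{eppstein}, and protecting a noisy memory by a hierarchy of scales is an idea of G\'acs~\cite{gacs}. The walk above a barrier obeys Lindley's recursion~\cite{lindley}. Our maximal inequality adapts Garsia's proof of the maximal ergodic theorem~\cite{garsia}.

\subsection{Notation}

Phases are elements of $\Z_K=\Z/K\Z$, and distances between phases are cyclic. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the pulse, on the light levels, and on the tolerance $\eps$ of Section~\ref{sec:problem}, but never on $K$, $D$, or the delay. We write $x\asymp y$ if $cy\le x\le Cy$.

\section{Ranging bounds for single-photon detection}

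We recall the model and the loss of~\cite{JJ0,JJ}, and then evaluate the two benchmarks.

\subsection{Modeling the detector and the pulse}

Time is divided into bins $t=0,1,2,\dots$, and bin $t$ has phase $t\bmod K$. Independent variables $Z_t\sim\mathrm{Ber}(p_t)$ indicate incident photons, where the \emph{profile} $(p_t)$ is $K$-periodic. Put
\[
L=D+1 .
\]
After a detection in bin $t$, the detector is dead until it \emph{wakes} in bin $t+L$. A planned gate $H_t\in\{0,1\}$ marks each bin as closed or open. A bin is \emph{active} if it is open and the detector is awake, and a photon in an active bin is detected.

A \emph{pre-planned schedule} $\mathsf Q$ is a law for $(H_t)$ that is independent of the photons, and is stationary and ergodic under shifts by $K$. The \emph{gating frequency} $\gamma_r=\gamma_r(\mathsf Q;p)$ is the limiting fraction of periods in which phase $r$ is active. This limit exists almost surely and is deterministic~\cite[Appendix~B]{JJ}. Over all causal rules, the achievable frequencies are exactly the $\gamma\ge0$ with
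\begin{equation}\label{eq:polytope}
\gamma_r+\sum_{u=1}^Dp_{r-u}\gamma_{r-u}\le1\qquad(r\in\Z_K),
\end{equation}
and free-running ($H_t\equiv1$) gives equality for every $r$~\cite[Section~3.1]{JJ}.

For lidar with parameter $\theta=(a,\tau,b)$ and delay $\tau\in[0,K)$ measured in bins, we take
\[
p_r=1-e^{-\lambda_r},\qquad \lambda_r=b+a\sum_{\ell\in\Z}f(r-\tau-\ell K).
\]
The pulse $f\ge0$ is $C^3$ and compactly supported. We assume that the sequences $(f(r-\tau))_{r\in\Z}$ and $(f'(r-\tau))_{r\in\Z}$ are linearly independent for every $\tau$, so that the bins resolve the pulse. The pulse and the operating point $a,b>0$ are fixed while $K$ and $D$ vary. The pile-up, which is the largest expected photon count in a dead-time window, then has order $D$.

Fix an integer $w\ge1+\operatorname{diam}(\operatorname{supp}f)$ and assume $K\ge2w+1$. Let $\Pi_j$ be the set of $2w+1$ phases within distance $w$ of $j$. Let $j(\tau)$ be a phase that maximizes $\lambda_r$, chosen so that $j(\tau+1)=j(\tau)+1$. The \emph{pulse window} $\Pi_{j(\tau)}$ contains the whole pulse and at least one phase of pure background. Finally, put
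\[
\pb=1-e^{-b},\qquad \mu=(1-\pb)/\pb .
\]
Thus $\mu$ is the mean number of empty bins before a background photon.

\subsection{The loss and its benchmarks}

One observation at phase $r$ carries the Fisher information $J_r=p_r^{-1}(1-p_r)\nabla\lambda_r\nabla\lambda_r^\top$. Our loss is
\[
\mathcal L(\tau;\gamma)=\Bigl[\Bigl(\sum_r\gamma_rJ_r\Bigr)^{-1}\Bigr]_{\tau\tau},
\]
with value $+\infty$ if the matrix is singular. The efficient asymptotic variance of the delay after $n$ periods, with $a$ and $b$ also estimated, is $\mathcal L/n$~\cite{JJ0}. Up to units, this is the range-variance coefficient of~\cite[Section~5.2]{JJ}.

The matrix $\sum_{r\in\Pi_{j(\tau)}}J_r$ is positive definite, continuous and $1$-periodic in $\tau$, and independent of $K$. The entry $[J_r]_{\tau\tau}$ is bounded and vanishes outside the window. Since $[M^{-1}]_{\tau\tau}\ge1/M_{\tau\tau}$ for positive-definite $M$, we get
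\begin{equation}\label{eq:sandwich}
\frac{c}{\sum_{r\in\Pi_{j(\tau)}}\gamma_r}\le\mathcal L(\tau;\gamma)\le\frac{C}{\min_{r\in\Pi_{j(\tau)}}\gamma_r}.
\end{equation}
We use nothing else about the loss, so all results also hold for the trace of the inverse information. We call the sum on the left the \emph{exposure}. By the inequality between harmonic and arithmetic means, if the average exposure over a set of delays is at most $\delta$, then their average loss is at least $c/\delta$.

Let $V^\star$ be the oracle loss, obtained by minimizing over~\eqref{eq:polytope} at each delay, and let $\Vf$ be the free-running loss. Both are taken in the worst case over $\tau$.

\begin{proposition}\label{prop:bench}
For all $K$ and $D$,
\[
V^\star\asymp1+L/K,\qquad \Vf\asymp L,
\]
and the same estimates hold at each delay. A schedule that opens bins independently with probabilities $\alpha_{t\bmod K}$ has delay-averaged loss at least $cL$.
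\end{proposition}

The proof is in Appendix~\ref{app:bench}. The last statement includes every gate of period $K$, such as the comb of Section~\ref{sec:comb}.

\section{The pre-planned gating problem}\label{sec:problem}

One schedule must serve all delays. Its optimal worst-case and average losses are
\[
\Vp=\inf_{\mathsf Q}\sup_\tau\mathcal L\bigl(\tau;\gamma(\mathsf Q;p(\tau))\bigr),\qquad
\Vp_{\mathrm{avg}}=\inf_{\mathsf Q}\frac1K\int_0^K\mathcal L\bigl(\tau;\gamma(\mathsf Q;p(\tau))\bigr)\,d\tau .
\]
At pile-up at most $\log2$, free-running attains both infima~\cite[Section~4.2]{JJ}. We now estimate them without any restriction on pile-up.

\subsection{The order of the optimal loss}

Suppose that the detector comes back to the pulse after $m$ periods and $q$ detections. Between waking and detecting, it must then wait on average
\[
g(m,q)=\frac{mK}{q}-L
\]
bins. We call this the \emph{slack} of $(m,q)$. Gating can only lengthen waits, so a slack below $\mu$ cannot be sustained. Fix $0<\eps\le\min\{\mu,1/2\}$ and define
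\begin{equation}\label{eq:N}
N_\pm=\min_{\substack{m,q\ge1\\ g(m,q)\ge\mu\pm\eps}}\max\{m,\,g(m,q)\},
\qquad
\Lambda=\min\{L,\,\log(1+K/L)\},
\end{equation}
where $m$ and $q$ are integers.

\begin{theorem}\label{thm:main}
For all $K\ge2w+1$ and $D\ge0$,
\[
c\,(N_-+\Lambda)\le\Vp_{\mathrm{avg}}\le\Vp\le C\,(N_++\Lambda).
\]
The upper bound is achieved by repeating a deterministic gate pattern whose length is polynomial in $KL$.
\end{theorem}

The quantities in~\eqref{eq:N} measure three costs. A detector that returns every $m$ periods sees only one pulse in $m$. A slack $g$ forces waits that erase its position on scales below $g$. Holding a position through the roughly $K/L$ detections of one period erases scales below $\Lambda$. The last term is bounded when $D$ is at least a fixed fraction of $K$.

Taking $q=\lceil K/\sqrt L\rceil$ and $m=\lceil q(L+\mu+\eps)/K\rceil$ gives a slack between $\mu+\eps$ and $\mu+\eps+\sqrt L$. Hence
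\begin{equation}\label{eq:Nbound}
N_-\le N_+\le C(\sqrt L+L/K).
\end{equation}

\begin{remark}\label{rem:critical}
We have $N_-=N_+$ unless every minimizer for $N_-$ has slack within $\eps$ of the critical value $\mu$. In that case the theorem need not determine the order. However, shortening the dead time by one bin raises every slack by one, so $N_+(K,L-1)\le N_-(K,L)+1$. The lower bound at dead time $D\ge1$ is therefore always attained, up to a constant, at dead time $D-1$.
\end{remark}

\subsection{Achievable exposure of an unknown pulse}

Theorem~\ref{thm:main} follows from two statements about gating frequencies. Fix constants $\pb\le p_\flat<p_\sharp\le\bar p<1$. Call a profile \emph{peaked at $j$} if
\[
\pb\le p_r\le\bar p\ \text{ for all }r,\qquad p_j\ge p_\sharp,\qquad p_r\le p_\flat\ \text{ for }r\notin\Pi_j .
\]

\begin{theorem}\label{thm:lock}
There is a periodic pre-planned schedule $\mathsf Q$, with period polynomial in $KL$, such that for every $j$ and every profile $p$ peaked at $j$,
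\[
\min_{r\in\Pi_j}\gamma_r(\mathsf Q;p)\ge\frac{c}{N_++\Lambda}.
\]
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $\pb\le p_r\le\bar p$ for all $r$, with $p_r=\pb$ for $r\notin\Pi_0$, and put $p^{(j)}_r=p_{r-j}$. Every pre-planned schedule satisfies
\[
\frac1K\sum_{j\in\Z_K}\ \sum_{r\in\Pi_j}\gamma_r(\mathsf Q;p^{(j)})\le\frac{C}{N_-+\Lambda}.
\]
\end{theorem}

The schedule of Theorem~\ref{thm:lock} is built in Section~\ref{sec:design} and analyzed in Appendix~\ref{app:lock}. Theorem~\ref{thm:converse} is proved in Appendix~\ref{app:converse}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\tau\mapsto\max_rf(r-\tau)$ is positive, continuous, and periodic. Every lidar profile is therefore peaked at $j(\tau)$, with $p_\flat=\pb$ and with $p_\sharp,\bar p$ independent of $\tau$ and $K$. Theorem~\ref{thm:lock} and~\eqref{eq:sandwich} give the upper bound. For fixed $\omega\in[0,1)$, the profiles at the delays $\omega,\omega+1,\dots,\omega+K-1$ are the cyclic shifts of one profile. By Theorem~\ref{thm:converse} and~\eqref{eq:sandwich}, their average loss is at least $c(N_-+\Lambda)$. Integrate over $\omega$.
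\end{proof}

\begin{remark}
Theorem~\ref{thm:lock} requires neither compact support nor a flat background, so it also covers Gaussian pulses. The schedule depends on the light only through $w$ and the four thresholds. In particular, one schedule works for all $a$ in a compact subset of $(0,\infty)$, which allows distance attenuation. If $b$ also ranges over such a set, finitely many choices of $(p_\flat,p_\sharp)$ cover all cases, with $\pb$ and $\mu$ computed from the smallest $b$. Sharing time equally among the corresponding schedules costs a constant factor.
\end{remark}

\section{When is feedback (nearly) unnecessary?}\label{sec:when}

\subsection{Detectors with adjustable hold-off}

Some detectors can be held off for a programmable constant time after each detection, as in the prototypes of~\cite{gupta,po}. This replaces $D$ by a chosen $D'\ge D$. A longer dead time can only hurt the oracle, but it can help a pre-planned schedule.

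\begin{corollary}\label{cor:holdoff}
For every $K$ and $D$ there is a $D'\ge D$, independent of the delay, such that
\[
\Vp(K,D')\le C\,V^\star(K,D).
\]
\end{corollary}

\begin{proof}
Let $m$ be the least integer with $L':=mK-\lceil\mu\rceil-1\ge L$, and put $D'=L'-1$. At this dead time the pair $(m,1)$ has slack $\lceil\mu\rceil+1$, and $m\le C(1+L/K)$. Also $K/L'\le\mu+3$, so $\Lambda\le C$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:bench}.
\end{proof}

For $D\le K$, the resulting loss is within a constant factor of that of a detector with no dead time at all. The laser can be tuned in place of the detector: if $K$ is a multiple of $L+\lceil\mu\rceil+1$, then $\Vp\asymp1+\Lambda$.

\subsection{Detectors with a prescribed dead time}

Without any tuning, \eqref{eq:Nbound} shows that $\Vp/\Vf\to0$ whenever $K,L\to\infty$ with $\log K=o(L)$. When the dead time and the period are comparable, $V^\star\asymp1$ and $\Vf\asymp K$, and the pre-planned optimum behaves as follows.

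\begin{corollary}\label{cor:exponents}
Fix $\eta\in(0,1)$ and a rational number $\beta\in(0,1]$. The following hold for large $K$, with constants that may also depend on $\eta$ and $\beta$.
\begin{enumerate}
\item[(a)] $\Vp\le CK^{1/2}$ for all $D\in[\eta K,K]$.
\item[(b)] $\Vp\asymp K^{1/3}$ for all but $\eta K$ values of $D\in\{0,\dots,K-1\}$.
\item[(c)] If $\beta K$ is an integer, then $\Vp\asymp K^{1/2}$ at $D=\beta K$, and $\Vp\asymp1$ at $D=\beta K-\lceil\mu\rceil-2$.
\end{enumerate}
The same statements hold for $\Vp_{\mathrm{avg}}$.
\end{corollary}

The proof is in Appendix~\ref{app:exponents}. Part (c) shows that round ratios, such as the choice $D=K/2$ in~\cite[Section~4.3]{JJ}, have the worst possible order. They lie a bounded number of bins from dead times with the best possible order.

\section{Designing a self-locking schedule}\label{sec:design}

The construction has four steps. We pass to a frame in which the detector drifts downward, trap it on tracks, select the right track by binary search, and repeat the pattern at all phases.

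\subsection{Step 1. A moving frame}

Choose coprime $m,q$ attaining $N_+$. Write $g=g(m,q)$, $v=\eps/2$, and $F=L+g=mK/q$. Bin $t$ lies in \emph{row} $n$ at \emph{position} $x=t-nF$ if $0\le x<L$. Rows are disjoint, and rows $n$ and $n+q$ have the same positions and phases. After a detection at position $x$, the detector is dead for the rest of the row and wakes at position $x-g$ relative to the next row.

If the gate is open, the mean wait is at most $\mu<g$, so successive detections drift downward. Closing the positions $[y-g,y)$ creates a \emph{shelf} at $y$: a detection at or above $y$ is never followed by one below $y$. Closing a longer interval lifts a detector that wakes inside it to the top of the interval.

A \emph{box} is a half-open interval of positions. A \emph{program} of duration $T$ on a box specifies the gate inside the box in rows $0,\dots,T-1$. Its \emph{run} starts from $X_{-1}=-\infty$, and $X_n$ is the lowest position in the box, at or above $X_{n-1}-g$, that is open and holds a photon in row $n$. If there is no such position, the run dies at the end of that row. The active bins of the run are the open bins of the box that it examines in this way.

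We use nested boxes of widths $W_0<W_1<\cdots$. With $U_k=qW_k$, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
W_0=\lceil C_0(N_++\log q)\rceil,\qquad h_k=\lceil C_1\log U_k\rceil,\qquad s_k=g+4h_k,\qquad W_{k+1}=2W_k+5s_k,\\
\nu_k=\Bigl\lceil\frac{4\log U_k}{\log(p_\sharp/p_\flat)}\Bigr\rceil,\qquad R_k=\lceil U_kp_\sharp^{-\nu_k}\rceil,\qquad T_0=U_0^{\chi}.
\end{gathered}
\end{equation}
The constants $C_0,C_1$ and the integer $\chi$ are fixed in Lemma~\ref{lem:constants}. Assume for now that $W_0\le L$, and let $k_*$ be the largest $k$ with $W_k\le L$. The top box is $[0,W_{k_*})$. Each box of level $k+1$ contains two children of level $k$, placed as in Step~3.

\subsection{Step 2. Tracks}

In the lowest quarter of each level-$0$ box, choose a position $x$, called its \emph{track}. The level-$0$ program lasts $T_0$ rows and opens exactly the positions of the box at or above $x$. Its first open bin in row $n$ is $o_n=\lceil nF+x\rceil$.

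A \emph{site} consists of a track and a residue class of rows modulo $q$. Its bins are the $o_n+w$ for $n$ in that class, and they all have the same phase. If this phase is the peak, then the pulse window fills the first $2w+1$ open bins of every $q$th row. A level-$k$ box has $q2^k$ sites. Lemma~\ref{lem:constants} shows that the tracks can be chosen so that
\begin{equation}\label{eq:separated}
\text{the phases of any two distinct sites are more than $w$ apart.}
\end{equation}

\subsection{Step 3. One comparison of the binary search}

Consider a box of level $k+1$, with positions measured from its bottom. Write $s=s_k$ and $z=W_k+3s$. Its lower child is $[2s,z-s)$, and its upper child is $[z+s,W_{k+1}-s)$. The bottom $0$ acts as a permanent shelf. The program is composed of three operations.
\begin{itemize}
\item $\Settle(\mathcal S)$, for $\mathcal S\subseteq\{s,z\}$, closes $[y-g,y)$ for each $y\in\mathcal S$ and opens the rest of the box. It lasts $\lceil W_{k+1}/v\rceil+1$ rows, and lets the detector sink to the nearest shelf.
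\item $\Probe$, for a site of the lower child, lasts one row. It closes $[s-g,z)$ except for the bin of that site, and opens the rest of the box.
\item $\Exec$ runs the programs of both children simultaneously. Outside the children it opens only the guard intervals $[z-s,z-g)$ and $[W_{k+1}-s,W_{k+1})$.
\end{itemize}

\begin{algo}[Program of level $k+1$]\label{alg}\leavevmode
\begin{enumerate}
\item For one row, open only $[z,W_{k+1})$.
\item For each site of the lower child, perform $R_k$ \emph{trials}. A trial consists of
\begin{enumerate}
\item $\Settle(\{s\})$;
\item $\nu_k$ repetitions of $\Probe$ followed by $\Settle(\{s,z\})$;
\item $\Settle(\{z\})$.
\end{enumerate}
\item Perform $3^\chi$ repetitions of $\Exec$ followed by $\Settle(\{z\})$.
\end{enumerate}
\end{algo}

Each $\Settle$ is lengthened by fewer than $q$ rows, so that each $\Probe$ falls in a row of its site, each $\Exec$ starts in a row divisible by $q$, and the total duration $T_{k+1}$ is divisible by $q$. Sites are listed in the same order in all boxes of a level, so these boxes have equal durations.

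A trial begins by dropping the detector from shelf $z$ onto shelf $s$. A probe that finds a photon lets it sink back to $s$, and a probe that finds none lifts it to $z$. A detector still on $s$ after $\nu_k$ probes is dropped to $0$, where later trials do not affect it. Such a run of successes is very likely to occur if a probed site is the peak, and very unlikely if all probed sites lie outside the pulse window. Thus, if the peak is a site of the box, line~2 usually leaves the detector just below the child containing that site. Line~3 takes almost all of the time.

\subsection{Step 4. Repeating the pattern}

Run the top program and close all bins outside its box. Then append $mK+1$ closed bins. This gives a binary word of length
\[
P=(T_{k_*}/q+1)\,mK+1\equiv1\pmod K .
\]
Repeat the word periodically, with an offset chosen uniformly from $\Z_P$. Since $P$ and $K$ are coprime, the schedule is stationary and ergodic under shifts by $K$. The offset does not affect the gating frequencies. Successive words start at successive phases, so all delays are treated alike.

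If $W_0>L$, use a different word. It consists of $K$ blocks, each with one open bin followed by $L-1$ closed bins, and one further closed bin. Its length is $P=KL+1$.

\section{Discussion}

In the shift-symmetric lidar model, pre-planned gating gives nothing at low pile-up~\cite{JJ}, but it changes the order of the variance at high pile-up. Once the dead time is tuned to the period, online estimation is worth at most a constant factor. Without tuning, feedback keeps a polynomial advantage, typically $K^{1/3}$ when $D$ is comparable to $K$.

Three limitations remain. First, the constants and the exponent in the pattern length grow as the pulse weakens, and we have not optimized them. Finding short patterns that realize part of the gain at moderate pile-up is a natural numerical problem. Proposition~\ref{prop:bench} suggests that such patterns should span several periods. Second, we have not determined the order at critical slack (Remark~\ref{rem:critical}), where the walk has almost no drift. Third, the model assumes a constant dead time and ideal gate edges, and the lower bound uses a compactly supported pulse on a flat background. Timing jitter and afterpulsing would require further analysis.

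\appendix

\section{Proofs for the benchmarks and the exponents}

\subsection{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

Summing~\eqref{eq:polytope} over $r$ gives $\sum_r(1+Dp_r)\gamma_r\le K$. Hence
\begin{equation}\label{eq:budget}
\sum_r\gamma_r\le K/(\pb L),
\end{equation}
and the exposure is at most $\min\{2w+1,K/(\pb L)\}$. Conversely, the vector equal to $(1+(2w+1)\lceil D/K\rceil)^{-1}$ on the pulse window and to zero elsewhere satisfies~\eqref{eq:polytope}. By~\eqref{eq:sandwich}, the oracle loss has order $1+L/K$.

For independent openings, $\gamma_r=\alpha_r\sigma_r$, where $\sigma$ is the free-running frequency vector of the profile $(\alpha_rp_r)$~\cite[Appendix~A.1]{JJ}. Taking differences and the sum of the equalities in~\eqref{eq:polytope} gives
\[
\sigma_{r+1}=(1-\alpha_rp_r)\sigma_r+\alpha_{r-D}p_{r-D}\sigma_{r-D},\qquad\sum_r(1+D\alpha_rp_r)\sigma_r=K .
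\]
So $\sigma$ is an invariant measure of the irreducible chain on $\Z_K$ that moves from $r$ to $r+L$ with probability $\alpha_rp_r$, and to $r+1$ otherwise. By the Markov chain tree theorem~\cite{tree}, $\sigma_r$ is proportional to the sum, over spanning trees directed toward $r$, of the product of their transition probabilities. Each product uses each row of the transition matrix at most once. Removing the pulse changes at most $2w+1$ rows, and it changes their entries and the weights $1+D\alpha_rp_r$ by bounded factors. Therefore $\gamma_r\asymp\gamma^0_r$, where $\gamma^0$ denotes the frequencies without a pulse.

For free-running, $\gamma_r^0=1/(1+D\pb)$, so the loss has order $L$. For general $\alpha$, the bound~\eqref{eq:budget} for $\gamma^0$ shows that the delay-averaged exposure is at most $C/L$. The average loss is then at least $cL$. \qed

\subsection{Proof of Corollary~\ref{cor:exponents}}\label{app:exponents}

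The term $\Lambda$ is bounded whenever $L/K$ is bounded below. Part (a) therefore follows from~\eqref{eq:Nbound}.

For (c), write $\beta=m_0/q_0$. At $D=\beta K-\lceil\mu\rceil-2$, the pair $(m_0,q_0)$ has slack $\lceil\mu\rceil+1$, so $N_+\le C$. At $D=\beta K$, a pair with slack $g\ge0$ has $m/q>\beta$. Then $g+1=K(m/q-\beta)\ge K/(qq_0)\ge\beta K/(mq_0)$, and so $N_-(N_-+1)\ge\beta K/q_0$. The matching upper bound is~\eqref{eq:Nbound}.

For (b), fix a small $\delta>0$ and consider only $\delta K\le L\le(1-\delta)K$. If $N_-\le M$, then $L\in[mK/q-M,\,mK/q]$ for some $m\le M$ and $q\le M/\delta$. For $M=(\delta^2K)^{1/3}\ge1$, this happens for at most $(M+1)M^2/\delta\le2\delta K$ values of $L$.

Now let $M=\lceil(K/\delta)^{1/3}\rceil$, with $K$ so large that $2\mu+2\le M<\delta K$. If $N_+>M$, the interval $[(L+\mu+\eps)/K,\,(L+M)/K]\subset(0,1)$ contains no fraction with denominator at most $M$. It therefore lies in a gap of length at least $M/(2K)$ between consecutive Farey fractions of order $M$. If their denominators are $q\le q'$, then $q+q'>M$ and the gap has length $1/(qq')\le2/(qM)$. Hence $q\le4K/M^2$. At most $2q$ gaps have smaller denominator $q$, so these long gaps have total length at most $16K/M^3\le16\delta$. Each has length at least $1/K$, so together they contain at most $32\delta K$ of the points $(L+\mu+\eps)/K$.

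All remaining $L$ have $N_-\asymp N_+\asymp K^{1/3}$. Take $\delta=\eta/40$. \qed

\section{Proofs for the self-locking schedule}\label{app:lock}

Here and in Appendix~\ref{app:converse}, we couple all profiles through common uniform variables, one per bin. This gives iid variables $Z^0_t\sim\mathrm{Ber}(\pb)$ with $Z_t^0\le Z_t$, which we call \emph{background photons}. The symbols $\xi_0,\xi_1,\dots$ denote iid variables with $\Pr(\xi_i=k)=\pb(1-\pb)^k$ for $k\ge0$. Their mean is $\mu$. A random walk with positive drift has positive probability of never going below its starting point. Hence there is a $c_0>0$ such that each of the events
\begin{equation}\label{eq:c0}
\{\xi_1+\dots+\xi_i\le i(\mu+\eps)\ \text{for all }i\},\qquad
\{\xi_1+\dots+\xi_i\ge i(\mu-\eps)\ \text{for all }i\}
\end{equation}
has probability at least $c_0$.

\subsection{Confinement by an open interval}

\begin{lemma}\label{lem:confine}
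There is a constant $\kappa>0$ with the following property. For a program of duration $T$ on a box of width $W\ge1$, and for $h\ge1$, there is an event $\mathcal G(h)$ with $\Pr(\mathcal G(h)^c)\le CTWe^{-\kappa h}$ on which the following holds. Suppose that $u\le x$, that $[u,x+h]$ lies in the box and is open in rows $n_0,\dots,n_1$, and that the run reaches row $n_0$ with $X_{n_0-1}-g\le x$. Then the run survives these rows, and
\[
X_n\le\max\{u,\,x-v(n-n_0)\}+h\qquad(n_0\le n\le n_1).
\]
\end{lemma}

\begin{proof}
Consider an ungated detector that wakes in bin $t$ and sees only background photons. Its $(i+1)$st detection occurs at $t+iL+\xi_0+\dots+\xi_i$. Choose $\kappa>0$ with $\E e^{\kappa(\xi_0-\mu-v)}\le1$. By the maximal inequality for nonnegative supermartingales,
\[
\xi_0+\dots+\xi_i\le h-1+i(\mu+v)\quad\text{for all }i\ge0,
\]
except with probability $Ce^{-\kappa h}$. Let $\mathcal G(h)$ be the event that this holds for every starting bin $t=\lceil nF+y\rceil$ with $0\le n<T$ and $y$ in the box. There are at most $3TW$ such bins. Since $g\ge\mu+2v$, on this event the detector started from position $y$ in row $n$ makes its $(i+1)$st detection at position at most $y+h-iv$ relative to row $n+i$.

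Let $\bar X_{n_0}$ be the position of the first background photon at or after position $x$ in row $n_0$. For $n>n_0$, let $\bar X_n$ be the position of the first background photon at or after $\max\{\bar X_{n-1}-g,u\}$, relative to row $n$. This sequence follows an ungated detector started either from $x$ in row $n_0$ or from its most recent restart at $u$. On $\mathcal G(h)$ we therefore have
\[
u\le\bar X_n\le\max\{u,\,x-v(n-n_0)\}+h .
\]
In particular, $\bar X_n$ is an open position of the box that holds a photon. By induction it lies at or above $X_{n-1}-g$, so the run survives row $n$ and $X_n\le\bar X_n$.
\end{proof}

\subsection{Choice of constants and tracks}

\begin{lemma}\label{lem:constants}
There are $\chi$ and $C_1$ such that the following hold for every sufficiently large $C_0$, provided $W_0\le L$.
\begin{enumerate}
\item[(i)] $5s_k\le W_k$ and $2^kW_0\le W_k\le2^{k+1}W_0$.
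\item[(ii)] $3^{\chi k}T_0\le T_k\le2\cdot3^{\chi k}T_0$.
\item[(iii)] For a program of level $k$ or $k+1$, $\Pr(\mathcal G(h_k)^c)\le1/W_k$.
\item[(iv)] The tracks can be chosen to satisfy~\eqref{eq:separated}.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose $\chi$ and $C_1$, assuming (i) and $W_0\ge8$. Then $W_{k+1}\le3W_k$. The number $q2^k\le U_k$ of probed sites, the numbers $R_k$ and $\nu_k$, and the length of a $\Settle$ are all bounded by fixed powers of $U_k$. These powers do not depend on $C_0$, $C_1$, or $\chi$. Choose $\chi$ so that lines 1--2 of Algorithm~\ref{alg} together last at most $U_k^{\chi-1}$ rows, and so does each $\Settle$.

Line~3 gives $T_{k+1}\ge3^\chi T_k$, so $T_k\ge(3^kU_0)^\chi\ge U_k^\chi$. Consequently
\[
T_{k+1}\le3^\chi(T_k+2U_k^{\chi-1})\le3^\chi T_k(1+2/W_k).
\]
Since $\sum_k2/W_k\le4/W_0\le1/2$, this proves (ii). As $3^kU_0\le U_k^2$, we also get $T_k\le T_{k+1}\le2(3U_k^2)^\chi$. The bound in Lemma~\ref{lem:confine} is thus at most a fixed power of $U_k$ times $U_k^{-\kappa C_1}$. This gives (iii) for a $C_1$ that does not depend on $C_0$.

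It remains to choose $C_0$. The inequality $W_k\ge2^kW_0$ always holds, and $(\log x)/x$ decreases for $x\ge8$. So by~\eqref{eq:params},
\[
\sum_{k\ge0}\frac{5s_k}{W_k}\le C\,\frac{g+1+\log q+\log W_0}{W_0}.
\]
This is at most $1$ for large $C_0$, because $W_0\ge C_0(N_++\log q)$ and $N_+\ge\max\{1,g\}$. Then $W_k=2^kW_0\prod_{i<k}(1+5s_i/(2W_i))\le2^{k+1}W_0$, which proves (i).

For (iv), take $C_0>40(w+1)$. Suppose that the sites with tracks $x,x'$ and rows $n,n'$ have phases within distance $w$. Then, for some integer $\ell$,
\begin{equation}\label{eq:conflict}
|x-x'+iK/q|<w+1,\qquad i=(n-n')m-\ell q .
\end{equation}
We have $K/q=F/m\ge W_0/m\ge C_0$. If $x=x'$, this forces $i=0$, so $n\equiv n'\pmod q$ and the sites coincide.

For different tracks, \eqref{eq:conflict} implies $|i|K/q<L+w+1\le2F$, and so $|i|\le2m$. Choose the tracks one at a time. Tracks in different boxes are at least $3W_0/4$ apart. For each $i$, at most one earlier track therefore excludes any part of the lowest quarter of the current box. The excluded length is at most $(4m+1)(2w+2)<W_0/4$, so an admissible position remains.
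\end{proof}

We also take $C_0\ge2/c_0$.

\subsection{Correctness of the search}

\begin{lemma}\label{lem:visits}
Let the profile be peaked at the phase $j$ of a site of a level-$k$ box, and let $r\in\Pi_j$. In the run of that box, the expected number of active bins of phase $r$ is at least $c_1T_k/(4q)$, where $c_1=c_0(1-\bar p)^{2w}/2$.
\end{lemma}

\begin{proof}
Let $E_k$ be the infimum of this expectation over all such boxes, profiles, and phases. We show that
\begin{equation}\label{eq:recursion}
E_0\ge c_1T_0/q,\qquad E_{k+1}\ge3^\chi(1-2/W_k)E_k .
\end{equation}
Since $\prod_k(1-2/W_k)\ge1/2$, the claim then follows from Lemma~\ref{lem:constants}(ii).

\emph{Level $0$.} Apply Lemma~\ref{lem:confine} with $n_0=0$, with $h=h_0$, and with $u=x$ equal to the track. Let $\bar t_n=nF+\bar X_n$ be the detection times of the comparison sequence in its proof. They satisfy $\bar t_0=o_0+\xi_0$ and $\bar t_n=\max\{\bar t_{n-1}+L,o_n\}+\xi_n$, with iid waits $\xi_n$. Hence
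\[
\bar t_{n-1}+L=\max_{1\le i\le n}\{o_{n-i}+iL+\xi_{n-i}+\dots+\xi_{n-1}\}.
\]
We have $o_n-o_{n-i}\ge iL+\lfloor ig\rfloor$, and the waits are integers. By~\eqref{eq:c0}, $\bar t_{n-1}+L\le o_n$ with probability at least $c_0$. On $\mathcal G(h_0)$ the run survives and stays at or below $\bar X$. So with probability at least $c_0-1/W_0\ge c_0/2$, the run reaches row $n$ and is awake in bin $o_n$. This last event depends only on earlier rows. Given it, all the bins $o_n,\dots,o_n+2w$ are active with probability at least $(1-\bar p)^{2w}$. Summing over the $T_0/q$ rows of the site gives the bound on $E_0$.

\emph{The operations at level $k+1$.} Write $h=h_k$, so that $s=g+4h$, and work on $\mathcal G(h)$. Say that the run \emph{rests on $y$} if its latest detection lies in $[y,y+h]$. Lemma~\ref{lem:confine} and the shelf property give the following settling rule. Suppose that the last detection before a $\Settle(\mathcal S)$ is at $x$. Let $y$ be the highest element of $\mathcal S\cup\{0\}$ with $y\le x$. If $[y,x+h]$ lies in the box and is open, then the run rests on $y$ afterward.

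Line~1 leaves the run resting on $z$, by Lemma~\ref{lem:confine} with $u=x=z$. By the settling rule, step (a) of a trial moves it from $z$ to $s$, and step (c) moves it from $s$ to $0$. Step (a) preserves resting on $0$, and step (c) preserves resting on $0$ and on $z$. For a $\Probe$ followed by $\Settle(\{s,z\})$ there are three cases.
\begin{itemize}
\item If the run rests on $0$, its detection in the probe row is at most $2h$. Since $3h<s-g$, it settles on $0$.
\item If it rests on $z$, it wakes above the probed bin and detects in $[z,z+2h]$. Since $z+3h<W_{k+1}$, it settles on $z$.
\item If it rests on $s$, it wakes in $[s-g,2s)$, so the first open bin it meets is the probed bin. If that bin holds a photon, the run detects in $[2s,z-s)$ and settles on $s$, because $z-s+h<z-g$. Otherwise it detects in $[z,z+h]$ and settles on $z$.
\end{itemize}
Call a trial \emph{successful} if all its $\nu_k$ probed bins hold photons. After line~2, the run rests on $0$ if some trial was successful, and on $z$ otherwise.

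Next consider an $\Exec$ that starts with the run resting on $0$. Lemma~\ref{lem:confine} with $u=x=z-s$ keeps the run at or below $z-s+h$. Since $z-s+2h<z-g$, the following $\Settle(\{z\})$ returns it to $0$. If it starts on $z$, the closed interval $[z-g,z)$ keeps it at or above $z$. The lemma with $u=x=W_{k+1}-s$ keeps it at or below $W_{k+1}-s+h$, and it then settles on $z$. Thus, on $\mathcal G(h)$, every $\Exec$ starts on the shelf selected by line~2.

\emph{Error probabilities.} If the site of phase $j$ lies in the lower child, the probability that no trial is successful is at most $(1-p_\sharp^{\nu_k})^{R_k}\le e^{-U_k}\le1/W_k$. If it lies in the upper child, then by~\eqref{eq:separated} every probed phase is outside $\Pi_j$. The probability that some trial is successful is then at most
\[
U_kR_kp_\flat^{\nu_k}\le2U_k^2(p_\flat/p_\sharp)^{\nu_k}\le2U_k^{-2}\le1/W_k .
\]
Call $0$ the correct shelf in the first case and $z$ in the second. By Lemma~\ref{lem:constants}(iii), each $\Exec$ starts with the run resting on the correct shelf with probability at least $1-2/W_k$.

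This event depends only on earlier rows. When it occurs, the run wakes in the closed stretch directly below the child containing the site. It then coincides with that child's run for as long as the latter lives, so every active bin of the child's run is active for the parent. The child's run is independent of the earlier rows. It has the same law as a run started in row $0$, because it starts in a row divisible by $q$. Summing over the $3^\chi$ executions proves~\eqref{eq:recursion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lock}}

If $W_0>L$, every open bin of the word in Step~4 is active, so $\gamma_r=K/(KL+1)\ge1/(2L)$ for all $r$.

Otherwise write $T=T_{k_*}$. The word ends with $mK+1\ge L$ closed bins, so the detector is awake at the start of every full word. It follows the run of the top box for as long as that run lives. Any $K$ consecutive words start once at each phase and together last $P$ periods. Therefore
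\[
\gamma_r=\frac1P\sum_{\sigma\in\Z_K}\E\bigl[\text{number of active bins of phase $r$ in a word started at phase $\sigma$}\bigr].
\]
Starting at phase $\sigma$ is equivalent to shifting the peak from $j$ to $j-\sigma$. By~\eqref{eq:separated}, there are $q2^{k_*}$ values of $\sigma$ for which $j-\sigma$ is the phase of a site. We also have $P\le3TF$, $F\le L+W_0\le2L$, and $L<W_{k_*+1}\le2^{k_*+2}W_0$. For $r\in\Pi_j$, Lemma~\ref{lem:visits} now gives
\[
\gamma_r\ge\frac{q2^{k_*}}{3TF}\cdot\frac{c_1T}{4q}\ge\frac{c_1}{96\,W_0}.
\]

In both cases $\gamma_r\ge c/\min\{W_0,L\}$. Since $q\le mK/L$, we have $\log q\le N_++\log(1+K/L)$, and so $\min\{W_0,L\}\le C(N_++\Lambda)$. Finally, if $W_0\le L$, then $m\le L$, $q\le K$, and $T\le2U_{k_*}^{2\chi}\le2(KL)^{2\chi}$. Thus $P$ is polynomial in $KL$. \qed

\section{Proofs for the lower bound}\label{app:converse}

We fix the gate sequence $(H_t)$ throughout. All bounds are uniform in this sequence, so they can be averaged over $\mathsf Q$. A \emph{background detector} is one that uses this gate and sees only the photons $Z^0$.

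\subsection{Two bounds on merging trajectories}

Let $\mathcal P=\{t:H_tZ_t^0=1\}$. For $t\in\mathcal P$, let $d(t)$ be its distance to the previous point of $\mathcal P\cup\{-1\}$. Let $\phi(t)$ be the first point of $\mathcal P$ at or after $t+L$, if there is one. A \emph{path} is a sequence $t_1,\dots,t_q$ in $\mathcal P$ with $q\ge1$ and $t_{i+1}=\phi(t_i)$. For $y>0$, call $t$ \emph{$y$-slow} if it ends a path with $\sum_id(t_i)>qy$.

\begin{lemma}\label{lem:maximal}
For every integer $T\ge1$, at most $T/y$ points of $[0,T)$ are $y$-slow.
\end{lemma}

\begin{proof}
Let $\Psi(t)$ be the positive part of the maximum of $\sum_i(d(t_i)-y)$ over paths ending at $t$. It is positive exactly at the slow points, and at such a point
\[
\Psi(t)\le d(t)-y+\sum_{t':\,\phi(t')=t}\Psi(t').
\]
Sum this over the set $E$ of slow points in $[0,T)$. Each $t'$ has at most one successor and precedes it, so the last terms add up to at most $\sum_{t\in E}\Psi(t)$. Hence $y|E|\le\sum_{t\in E}d(t)\le T$.
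\end{proof}

\begin{lemma}\label{lem:coalesce}
Let $I_i=[iL,(i+1)L)$ and $2\le k\le i$. Start $L$ background detectors, one waking in each bin of $I_{i-k}$, and let $\mathcal D_i$ be the set of their detection times in $I_i$. Then $\E|\mathcal D_i|\le1+CL/\log k$.
\end{lemma}

\begin{proof}
The state of a detector at the start of a block is the first bin of the block in which it is awake. Let $n_l$ be the number of distinct states at the start of $I_{i-k+l}$, so that $n_0=L$. Put $y=(\log k)/(2b)$. At least $n_l-1-L/y$ pairs of adjacent states $u<u'$ have $u'-u\le y$. Such a pair merges within the block if $[u,u')$ holds no background photon. Given the earlier blocks, this has probability at least $e^{-by}=k^{-1/2}$. Each merged adjacent pair lowers the count by one, so
\[
\E n_{l+1}\le\E n_l-k^{-1/2}(\E n_l-1-L/y).
\]
It follows that $\E n_k\le1+L/y+Le^{-\sqrt k}$. Each state produces at most one detection in $I_i$.
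\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $\bar\Gamma$ be the left side of the claimed inequality, and write $N=N_-$. We prove $\bar\Gamma\le C/N$ and $\bar\Gamma\le C/\Lambda$ separately. Since $\bar\Gamma\le2w+1$, each bound is trivial when its denominator is bounded. By~\eqref{eq:Nbound} and $\Lambda\le L$, we may therefore assume $L>2w$.

Let $Z^{(j)}$ denote the photons of the profile $p^{(j)}$. They agree with $Z^0$ at phases outside $\Pi_j$. For the detector driven by $Z^{(j)}$, a \emph{hit} is a detection at a phase in $\Pi_j$. Let $Y_j$ be the number of hits in $[0,nK)$. An active bin produces a detection with probability at least $\pb$. After averaging over the schedule, bounded convergence gives
\begin{equation}\label{eq:hits}
\pb\bar\Gamma\le\lim_{n\to\infty}\frac1{nK}\sum_j\E Y_j .
\end{equation}

A \emph{return} is a pair of consecutive hits $t<t'$ in $[0,nK)$. Let $t_1<\dots<t_q=t'$ be the detections in $(t,t']$, and let $S=t'-t-qL$ be their total wait. Let $m$ be the number of periods between the copies of the pulse window that contain $t$ and $t'$. Then $m\ge1$ because $L>2w$. With $g=g(m,q)$,
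\begin{equation}\label{eq:wait}
|S-qg|=|t'-t-mK|\le2w .
\end{equation}
The detections $t_1,\dots,t_{q-1}$ are not hits, so they are background photons. Since $Z^0\le Z^{(j)}$, they are the first $q-1$ detections of a background detector that wakes at $t+L$.

Call the return \emph{marked} if $Z^0_{t'}=1$. In that case $t_1,\dots,t_q$ is a path in $\mathcal P$. Given $Z^{(j)}$, each return is marked with probability $\pb/p^{(j)}_{t'}\ge\pb$. Note also that a given bin can be a hit for at most $2w+1$ values of $j$.

\emph{Small slack cannot persist.} Put $u=\lceil\mu\rceil+2w$. For a bin $t$, let $\mathcal E_t$ be the event that both of the following hold:
\begin{itemize}
\item $Z^{(j)}$ vanishes on $[t+L,t+L+u)$;
\item for every $i$, the first $i$ waits of a background detector waking at $t+L+u$ sum to at least $i(\mu-\eps)$.
\end{itemize}
The two conditions involve disjoint bins. Each wait is at least the number of open bins passed without a detection, so the waits stochastically dominate $\xi_1,\xi_2,\dots$. By~\eqref{eq:c0}, $\Pr(\mathcal E_t)\ge(1-\bar p)^uc_0$. Moreover, $\mathcal E_t$ is independent of whether $t$ is a hit.

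If $t$ starts a return and $\mathcal E_t$ holds, then $S\ge u+(q-1)(\mu-\eps)\ge q(\mu-\eps)+2w$. By~\eqref{eq:wait}, that return has $g\ge\mu-\eps$. Every hit but the last starts a return, so
\begin{equation}\label{eq:escape}
c\,\E Y_j\le1+\E\,\#\{\text{returns with }g\ge\mu-\eps\}.
\end{equation}

\emph{The bound $C/N$.} Assume $N\ge4w$. By the definition of $N$, a return counted in~\eqref{eq:escape} has $m\ge N$ or $g\ge N$. The values of $m$ over all returns sum to at most $n+1$, so at most $(n+1)/N$ returns have $m\ge N$.

If $g\ge N$, then $S\ge qN/2$ by~\eqref{eq:wait}. No point of $\mathcal P$ occurs during a wait. For a marked return, $d(t_i)$ thus exceeds the $i$th wait, and $t'$ is $(N/2)$-slow. The set of slow points does not depend on $j$, and by Lemma~\ref{lem:maximal} it has at most $2nK/N$ elements in $[0,nK)$. Summing~\eqref{eq:escape} over $j$ gives
\[
c\sum_j\E Y_j\le K+\frac{K(n+1)}N+\frac{2w+1}{\pb}\cdot\frac{2nK}N .
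\]
By~\eqref{eq:hits}, $\bar\Gamma\le C/N$.

\emph{The bound $C/\Lambda$.} Assume $K\ge4L$ and put $k=\lfloor K/L\rfloor-2$. If a return ends at $t'\in I_i$, then $t\le t'-K+2w<(i-k)L$. If the return is marked, the detector behaves as a background detector from the start of $I_{i-k}$ through $t'$. Hence $t'\in\mathcal D_i$. The sets $\mathcal D_i$ do not depend on $j$, and $\E|\mathcal D_i|\le CL/\Lambda$ by Lemma~\ref{lem:coalesce}. Every hit but the first ends a return, so
\[
\sum_j\E Y_j\le K+\frac{2w+1}{\pb}\Bigl(\frac{nK}L+1\Bigr)\frac{CL}\Lambda .
\]
By~\eqref{eq:hits}, $\bar\Gamma\le C/\Lambda$. \qed

\end{document}
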